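\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, cite}
\newcommand{\bR}{\mathbb R}
\begin{document}
\title{Tree distances from varifolds: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note concerns the recovery of a rooted tree in Euclidean space from the curves that join its root to its nodes, a question that arises in the study of cell differentiation. Maignant, Conrad and von Tycowicz showed that the squared varifold distance between two such curves is equivalent to a shortest-path distance on the tree as the two kernel bandwidths tend to zero at comparable rates. Their proof treats consecutive edges and branching edges separately, under three geometric assumptions. We handle all pairs of distinct edges by a single application of dominated convergence. The proof is self-contained, needs none of the three assumptions, and uses only one of the two inequalities between the bandwidths.
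\keywords{varifold \and tree metric \and Gaussian kernel.}
\end{abstract}

\section{Introduction}
Single-cell sequencing records the gene expression of many cells, but not their positions in the process of differentiation. Recovering these positions is the aim of trajectory inference \cite{saelens}. When RNA velocity \cite{lamanno} is also available, each cell can be assigned a curve that estimates its past, and ideally these curves are the root-to-node paths of a tree. Maignant, Conrad and von Tycowicz \cite{mct} proposed to compare them with the kernel metrics on varifolds developed in \cite{charon,kaltenmark}. Their main result \cite[Proposition~1]{mct} says that, for small bandwidths, the squared distance is asymptotically additive along the tree. It appears again, with the same assumptions and the same two lemmas, as the theoretical guarantee for the method VeloTree \cite{velotree}.

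The difficulty is to show that different edges interact negligibly, although two branches may leave a node tangentially. In \cite{mct}, adjacent edges are cut at a distance from their common node that is a suitable power of the bandwidth, and the four resulting terms are estimated. This is done once for consecutive edges, using positions, and once for branching edges, using tangents. We observe that the normalized integral of a Gaussian along an edge is uniformly bounded and tends to zero when the center lies off that edge. Dominated convergence then replaces both arguments. The remaining two steps, a lower bound on the norm of an edge and the expansion of a square, follow \cite{mct} and are proved here in full. Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:varifold} recalls the distance, and Section~\ref{sec:proof} contains the statement and its proof.

\section{Setting of the problem}
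\label{sec:problem}
Consider a rooted tree $T=(V,E,r)$ whose nodes $i$ are placed at distinct points $x_i\in\bR^n$. Each edge $e$ is drawn as a smooth, regular, embedded curve segment, which we parameterize by arc length from parent to child:
\[
\gamma_e:[0,\ell_e]\to\bR^n,\qquad \|\gamma_e'\|=1,\qquad 0<\ell_e<\infty .
\]
The only smoothness we need is that $\gamma_e'$ is Lipschitz, with some constant $K_e$. Two distinct edges are disjoint, except possibly for a common end node. We write $E_i$ for the set of edges between $r$ and $i$, and $[x_r,x_i]$ for the curve they form, oriented away from the root.

The embeddings studied in \cite{mct} are of this kind, and are subject there to three more conditions. Across consecutive edges, chord length must increase with arc length (Assumption~1). Across branching edges, the gap between tangents must increase with arc length (Assumption~2). Near a branching node, the tangents must turn at least at a prescribed polynomial rate (Assumption~3). We impose none of these. In particular, two branches may be tangent to infinite order.

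\section{Distances between oriented curves}
\label{sec:varifold}
Following Kaltenmark et al.~\cite{kaltenmark}, fix bandwidths $\sigma_x,\sigma_t>0$ and let $W$ be the reproducing kernel Hilbert space on $\bR^n\times\mathbb S^{n-1}$ whose kernel is the product of a Gaussian of width $\sigma_x$ in position and a Gaussian of width $\sigma_t$ in direction. An oriented curve $X$ with unit tangent $t$ acts on $W$ through its \emph{oriented varifold} $\mu_X(\omega)=\int_X\omega(x,t(x))\,d\ell(x)$, and curves are compared by
\[
d_{W^*}(X,Y)=\|\mu_X-\mu_Y\|_{W^*}.
\]
Let $\mu_e$ denote the varifold of the edge $e$. We use two immediate consequences of the definition. Additivity of the integral gives
\begin{equation}
\label{eq:add}
\mu_{[x_r,x_i]}=\sum_{e\in E_i}\mu_e ,
\end{equation}
and the reproducing property gives, for any edges $e$ and $f$,
\begin{equation}
\label{eq:inner}
\langle\mu_e,\mu_f\rangle_{W^*}=\int_0^{\ell_e}\!\!\int_0^{\ell_f}
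\mathrm e^{-\frac{\|\gamma_e(s)-\gamma_f(u)\|^2}{\sigma_x^2}}\,
\mathrm e^{-\frac{\|\gamma_e'(s)-\gamma_f'(u)\|^2}{\sigma_t^2}}\,du\,ds .
\end{equation}

\section{Recovery of a shortest-path distance}
\label{sec:proof}
As in \cite{mct}, two nodes are compared through
\[
\Delta(i,j)=d_{W^*}([x_r,x_i],[x_r,x_j])^2 .
\]

\begin{proposition}
\label{prop:main}
Fix $k_1>0$. If $i=i_1,\dots,i_N=j$ is the shortest path between two distinct nodes of $T$, then
\begin{equation}
\label{eq:main}
\Delta(i,j)\sim\sum_{k=1}^{N-1}\Delta(i_k,i_{k+1})
\qquad\text{as }\sigma_x\to0,
\end{equation}
uniformly over $\sigma_t\ge k_1\sigma_x$.
\end{proposition}

\noindent For $i=j$ both sides are zero. The result of \cite{mct} is the special case in which Assumptions~1--3 hold and $k_1\sigma_x\le\sigma_t\le k_2\sigma_x$. We prove the proposition by comparing the scalar products \eqref{eq:inner} with $\sigma_x$, first for $e\ne f$ and then for $e=f$.

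\begin{lemma}
\label{lem:cross}
For distinct edges $e$ and $f$, we have $\langle\mu_e,\mu_f\rangle_{W^*}=o(\sigma_x)$ as $\sigma_x\to0$, uniformly over $\sigma_t>0$.
\end{lemma}

\begin{proof}
For $x\in\bR^n$ and $\sigma>0$, set
\[
G_\sigma(x)=\frac1\sigma\int_0^{\ell_f}\mathrm e^{-\|\gamma_f(u)-x\|^2/\sigma^2}\,du .
\]
The tangent factor in \eqref{eq:inner} is at most $1$, so
\begin{equation}
\label{eq:dct}
0\le\frac{\langle\mu_e,\mu_f\rangle_{W^*}}{\sigma_x}\le\int_0^{\ell_e}G_{\sigma_x}(\gamma_e(s))\,ds .
\end{equation}
For $0<s<\ell_e$, the point $\gamma_e(s)$ lies at some distance $d>0$ from the compact edge $f$. Hence $G_\sigma(\gamma_e(s))\le\ell_f\,\sigma^{-1}\mathrm e^{-d^2/\sigma^2}\to0$ as $\sigma\to0$. By dominated convergence, it is now enough to bound $G_\sigma(x)$ independently of $x$ and $\sigma$.

Since $\gamma_f'$ is uniformly continuous, we can divide $[0,\ell_f]$, once and for all, into $m$ intervals on each of which $\gamma_f'$ stays within $1/2$ of some unit vector $v$. On such an interval $I$, the coordinate $z(u)=\langle\gamma_f(u)-x,v\rangle$ satisfies $|z(u)|\le\|\gamma_f(u)-x\|$ and $z'(u)\ge1/2$. Therefore
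\[
\frac1\sigma\int_I\mathrm e^{-\|\gamma_f(u)-x\|^2/\sigma^2}\,du
\le\frac2\sigma\int_I\mathrm e^{-z(u)^2/\sigma^2}z'(u)\,du
\le\frac2\sigma\int_{\bR}\mathrm e^{-z^2/\sigma^2}\,dz=2\sqrt\pi .
\]
Summing over the intervals gives $G_\sigma(x)\le2m\sqrt\pi$. \qed
\end{proof}

\noindent The bound on $G_\sigma$ is a standard fact: in the terminology of Colding and Minicozzi \cite{cm}, a compact smooth curve has finite entropy. The next estimate is the one used for the norms in \cite{mct}.

\begin{lemma}
\label{lem:norm}
For each edge $e$ and each $k_1>0$, there is $c_e>0$ such that $\|\mu_e\|_{W^*}^2\ge c_e\sigma_x$ whenever $\sigma_x\le\ell_e/2$ and $\sigma_t\ge k_1\sigma_x$.
\end{lemma}

\begin{proof}
Take $f=e$ in \eqref{eq:inner} and keep only the region $0\le s\le\ell_e/2$, $s\le u\le s+\sigma_x$, whose area is $\ell_e\sigma_x/2$. On this region,
\[
\|\gamma_e(s)-\gamma_e(u)\|\le\sigma_x
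\qquad\text{and}\qquad
\|\gamma_e'(s)-\gamma_e'(u)\|\le K_e\sigma_x\le K_e\sigma_t/k_1 .
\]
So we may take $c_e=\frac12\ell_e\,\mathrm e^{-1-K_e^2/k_1^2}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
The set $P$ of edges on the path from $i$ to $j$ is the symmetric difference of $E_i$ and $E_j$. By \eqref{eq:add},
\[
\Delta(i,j)=\Bigl\|\sum_{e\in P}\pm\mu_e\Bigr\|_{W^*}^2 ,
\]
with the sign $+$ on $E_i\setminus E_j$ and $-$ on $E_j\setminus E_i$. In particular, the value of $\Delta$ on the two ends of an edge $e$ is $\Delta(e)=\|\mu_e\|_{W^*}^2$, so the right-hand side of \eqref{eq:main} equals $D(i,j)=\sum_{e\in P}\|\mu_e\|_{W^*}^2$. Expanding the square and applying Lemma~\ref{lem:cross} to the finitely many cross terms, we get
\begin{equation}
\label{eq:error}
|\Delta(i,j)-D(i,j)|\le\sum_{e\in P}\ \sum_{f\in P\setminus\{e\}}\langle\mu_e,\mu_f\rangle_{W^*}=o(\sigma_x),
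\end{equation}
uniformly in $\sigma_t$. Pick any $e\in P$. Lemma~\ref{lem:norm} gives $D(i,j)\ge c_e\sigma_x$ for all small $\sigma_x$ and all $\sigma_t\ge k_1\sigma_x$. Dividing \eqref{eq:error} by $D(i,j)$ proves \eqref{eq:main}. \qed
\end{proof}

The two consequences drawn in \cite{mct} follow in the same regime. The function $D$ is the shortest-path distance on $T$ for the edge weights $\Delta(e)$, so it satisfies the triangle inequality and the four-point condition exactly. By \eqref{eq:error}, for any nodes $i,j,k,l$,
\begin{align*}
\Delta(i,k)&\le\Delta(i,j)+\Delta(j,k)+o(\sigma_x),\\
\Delta(i,k)+\Delta(j,l)&\le\max\bigl(\Delta(i,j)+\Delta(k,l),\,\Delta(j,k)+\Delta(l,i)\bigr)+o(\sigma_x),
\end{align*}
and by Lemma~\ref{lem:norm} both error terms are $o(\sup_{e\in E}\Delta(e))$.

We can also see why the three assumptions are not needed. In \cite{mct}, the interaction between two arcs of length $\varepsilon$ at a common node is bounded by $\varepsilon^2$. To make this $o(\sigma_x)$, the length $\varepsilon$ has to shrink with the bandwidth, and one must then know how fast the edges separate. In \eqref{eq:dct}, an arc of length $\varepsilon$ contributes at most $2m\sqrt\pi\,\varepsilon$ at every bandwidth, however close it is to the other edge. No rate of separation enters.

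\section{Conclusion}
The asymptotic additivity of the squared varifold distance on an embedded tree comes down to two estimates. The scalar product of an edge with itself is at least a constant times $\sigma_x$, while its scalar product with any other edge is $o(\sigma_x)$. Neither estimate depends on how edges meet at a node, so the guarantee of \cite{mct,velotree} holds for every tree embedded with smooth regular edges. Like that guarantee, it concerns exact curves in the limit of small bandwidth, and it does not prescribe a bandwidth for noisy data.

\end{document}
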